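\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\Hc}{\mathcal H}

\title{A universally consistent learning rule\\ with a stochastically monotone error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pestov showed that universal consistency is compatible with an expected error that never increases with the sample size. We construct a universally consistent rule for which, under every data distribution, the whole law of the error is monotone: no tail probability, quantile or moment ever increases. The rule is randomized, and we prove that it has to be. We also determine the price of this property in distribution-free learning. The best excess error over a class is of order $\sqrt{(R+1)/n}$, where $R$ is the representation dimension known from differential privacy. If the property is required only after a burn-in depending on the class, then the usual rate $\sqrt{V/n}$ is attained for every countable class of VC dimension $V$.
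\end{abstract}

\section{Introduction}

A learning rule $g=(g_n)_{n\geq0}$ receives a sample $D_n$ of $n$ independent labelled points, drawn from an unknown distribution $\tilde\mu$, together with an independent random seed $U$. It returns a classifier, whose misclassification error is the random variable
\[L_n=P[g_n(D_n,U)(X)\neq Y\mid D_n,U].\]
Universal consistency means that $\E L_n$ tends to the Bayes error $L^\ast$ whatever $\tilde\mu$ is.

\citet[Problem 6.16]{DGL} conjectured that a universally consistent rule cannot have $\E L_n$ non-increasing under all distributions. \citet{Pestov} refuted this with a deterministic partitioning rule for two labels. Then \citet{BDKMMS} showed that any rule with finitely many labels can be converted into a randomized rule with monotone expected error, at the cost of a constant factor in the sample size and $O(\sqrt{\ln n/n})$ in the error.

These theorems control one number, the mean of $L_n$. They leave room for an additional example to make a bad classifier more likely. We ask instead that
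\begin{equation}
P[L_{n+1}>t]\leq P[L_n>t]\quad\mbox{for every $t$ and every $\tilde\mu$.}
\label{eq:st}
\end{equation}
Call a rule \emph{stochastically monotone} if this holds for all $n\geq0$. An equivalent requirement is that $\E\varphi(L_n)$ be non-increasing for every non-decreasing function $\varphi$, and the results above concern the single function $\varphi(t)=t$. The procedures of \citet{VML} and \citet{Mhammedi} are monotone with high probability. Since they allow a positive probability of failure, they do not give (\ref{eq:st}) either. Here is our main result.

\begin{theorem}
\label{th:main}
For every standard Borel domain and every finite or countable set of labels, there is a learning rule with the following properties under every distribution.
\begin{enumerate}
\item[(a)] For each $t$, the sequence $P[L_n>t\mid D_n]$, $n\geq0$, is a supermartingale. In particular, the rule is stochastically monotone. The inequality (\ref{eq:st}) is strict whenever $t$ lies strictly between $L^\ast$ and the supremum of the errors of all classifiers.
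\item[(b)] $\E[L_n\mid D_n]\to L^\ast$ almost surely and in expectation.
\end{enumerate}
\end{theorem}

In the remaining results the labels are binary and the domain is infinite. Unlike Pestov's rule, ours uses the seed. This cannot be avoided, even at a single sample size.

\begin{theorem}
\label{th:det}
Let $g$ be universally consistent, and suppose that for some $k$ the classifier $g_k$ does not depend on the seed. Then there are a distribution, an $n>k$ and a $t$ with $P[L_k>t]=0<P[L_n>t]$.
\end{theorem}

The obstacle appears when the labels are pure noise. Given a classifier $c$, a slight bias of the labels makes $c$ the worst classifier of all, and then (\ref{eq:st}) forbids the probability of returning $c$ to grow. Letting the bias vanish, we get the same prohibition under pure noise. But pure noise produces every labelling of the sample with positive probability. So a classifier that the rule will ever need must be a possible output from the very beginning. One cannot start with simple hypotheses and refine them later, as partitioning rules do.

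Accordingly, we start with positive weights $w_i$ on a dense sequence of classifiers $f_i$, and we only move the weights. Imagine drawing $f_i$ and $f_j$ independently according to the weights. We keep $f_i$, except that if the new example shows $f_j$ right and $f_i$ wrong, we switch to $f_j$ with probability $\lambda$. The expected flow of weight from $i$ to $j$, less the flow from $j$ to $i$, equals
\[\lambda w_iw_j\bigl(L(f_i)-L(f_j)\bigr),\]
where $L(f)$ is the error of $f$. Thus the net flow across every level $t$ of the error goes downwards.

The update itself is not new. It is the proportional imitation rule of \citet{Schlag}, and also the Prod update of \citet{CMS} in the form used by \citet{GSE}. Its expected motion is the replicator dynamics, whose role in improving the expected payoff and the probability of the best action was studied by \citet{BMS}. What we add is its use for (\ref{eq:st}) under universal consistency, and a multiscale version that turns out to be rate-optimal among all stochastically monotone rules.

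To state the rates, say that a rule has \emph{burn-in} $k$ if $\E L_n$ is non-increasing over all $n\geq0$ under every distribution, and (\ref{eq:st}) holds for all $n\geq k$. For a class $\Hc$ of classifiers, put
\[\Delta_n(g,\Hc)=\sup_{\tilde\mu}\Bigl(\E L_n-\inf_{c\in\Hc}L(c)\Bigr),\qquad
M_n^k(\Hc)=\inf\{\Delta_n(g,\Hc)\colon g\mbox{ has burn-in }k\}.\]
Further, let
\[R(\Hc)=\inf_G\ \sup_{\mu,\ c\in\Hc}\ \ln\frac1{P\bigl[\mu\{G\neq c\}\leq1/4\bigr]}\in[0,\infty],\]
where $\mu$ ranges over probability measures on the domain and $G$ over random classifiers that depend on the seed alone. This is a form of the representation dimension, by which \citet{BNS} characterized the sample complexity of pure differentially private learning. On a finite domain the two quantities differ by at most $1$.

\begin{theorem}
\label{th:rates}
There is an absolute constant $K$ such that the following hold.
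\begin{enumerate}
\item[(a)] For every class $\Hc$ with at least two members and every $n\geq1$,
\[\frac1K\min\Bigl\{1,\sqrt{\frac{R(\Hc)+1}{n}}\Bigr\}\leq M_n^0(\Hc)\leq K\min\Bigl\{1,\sqrt{\frac{R(\Hc)+1}{n}}\Bigr\}.\]
\item[(b)] For every countable class $\Hc$ of VC dimension $1\leq V<\infty$ there is $k\leq2^{KV}$ such that $M_n^k(\Hc)\leq K\sqrt{V/n}$ for all $n\geq1$.
\item[(c)] For every $k\geq0$ there is a countable class $\Hc$ of VC dimension $k+1$ such that $M_n^k(\Hc)\geq1/(4k+4)$ for all $n\geq k$.
\end{enumerate}
Moreover, in (a) and (b) there is a single universally consistent rule $g$, with the stated burn-in, such that $\Delta_n(g,\Hc)\leq K\sqrt{(d+\ln n)/n}$ for all $n\geq1$. Here $d=R(\Hc)+1$ and $d=V$ respectively.
\end{theorem}

The rate in (b) is optimal even with no monotonicity requirement \citep[Ch.~14]{DGL}. Part (c) shows that the conversion theorem of \citet{BDKMMS} has no analogue for (\ref{eq:st}), whatever burn-in is fixed in advance.

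The article is arranged as follows. Section~\ref{s:rules} fixes the model. Sections~\ref{s:reweighting}--\ref{s:nets} prepare three tools: the reweighting step, the behaviour of monotone rules under pure noise, and random nets. The rule of Theorem~\ref{th:main} is defined in Section~\ref{s:rule} and shown to be monotone in Section~\ref{s:monotonicity}. Section~\ref{s:consistency} proves its consistency, as well as Theorem~\ref{th:det}. Theorem~\ref{th:rates} occupies Sections~\ref{s:upper} and~\ref{s:lower}, and Section~\ref{s:remarks} collects remarks and open questions.

\section{Learning rules}
\label{s:rules}

The domain $\Omega$ is a standard Borel space, and a \emph{classifier} is a Borel map from $\Omega$ to the set of labels. The examples $Z_s=(X_s,Y_s)$ are independent with law $\tilde\mu$, and $D_n=(Z_1,\ldots,Z_n)$. Writing $\mu$ for the law of $X_s$, we set
\[L(f)=\tilde\mu\{(x,y)\colon f(x)\neq y\},\qquad L^\ast=\inf_fL(f),\qquad \rho(f,f')=\mu\{f\neq f'\}.\]
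Then $\rho$ is a pseudometric and $|L(f)-L(f')|\leq\rho(f,f')$.

A \emph{learning rule} is a sequence of Borel maps $(\sigma,u,x)\mapsto g_n(\sigma,u)(x)$, $n\geq0$, where $\sigma$ is a labelled $n$-sample and $u\in[0,1)$. The seed $U$ is uniform and independent of the data, and we split it into countably many independent seeds when needed. We abbreviate $g_n(D_n,U)$ to $g_n$, so that $L_n=L(g_n)$.

\begin{lemma}
\label{l:dense}
There is a sequence of classifiers $f_1,f_2,\ldots$ that is $\rho$-dense in the set of all classifiers for every $\mu$.
\end{lemma}

\begin{proof}
Fix a countable algebra $\mathcal A$ generating the Borel sets. Enumerate the classifiers that take finitely many values, each on a set from $\mathcal A$. Given $f$, $\mu$ and $\e>0$, choose distinct labels $y_1,\ldots,y_m$ with $\mu\{f\notin\{y_1,\ldots,y_m\}\}<\e/2$. Choose $A_i\in\mathcal A$ with $\mu(A_i\,\triangle\,\{f=y_i\})<\e/(2m)$. Give $x$ the label $y_i$ for the least $i$ with $x\in A_i$, and the label $y_1$ if there is no such $i$. This classifier is in our sequence and lies within $\e$ of $f$.
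\end{proof}

\section{Reweighting a family of classifiers}
\label{s:reweighting}

Let $(f_i)_{i\in I}$ be a finite or countable family of classifiers, with strictly positive weights $w_i$ adding up to $1$. For $z=(x,y)$, let $\ell_i(z)$ be the indicator of $f_i(x)\neq y$. For non-empty $B\subseteq I$, write
\[w(B)=\sum_{i\in B}w_i,\qquad \ell_B(z)=\sum_{i\in B}\frac{w_i}{w(B)}\ell_i(z),\qquad L_B(w)=\sum_{i\in B}\frac{w_i}{w(B)}L(f_i).\]
Given a partition of $I$ into cells, a rate $\lambda\in(0,1/2]$ and an example $z$, the \emph{reweighting step} replaces $w$ with
\begin{equation}
w_i'=w_i\bigl(1+\lambda(\ell_C(z)-\ell_i(z))\bigr),\quad\mbox{where $C$ is the cell containing $i$.}
\label{eq:step}
\end{equation}
The weights stay positive, and each cell keeps its total weight. In particular, singleton cells are not affected. We will apply the next two lemmas conditionally, with the family, the weights and the partition determined by the seed and the earlier examples.

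The first lemma is the covariance identity of the replicator dynamics.

\begin{lemma}
\label{l:flow}
Perform the step (\ref{eq:step}) with a random example of law $\tilde\mu$. For every cell $C$ and every non-decreasing $\varphi\colon[0,1]\to\mathbb R$, with $\varphi_i=\varphi(L(f_i))$,
\[\sum_{i\in C}w_i\varphi_i-\E\sum_{i\in C}w_i'\varphi_i=\frac{\lambda}{2w(C)}\sum_{i,j\in C}w_iw_j\bigl(L(f_i)-L(f_j)\bigr)(\varphi_i-\varphi_j),\]
and every term on the right is non-negative.
\end{lemma}

\begin{proof}
Taking expectations in (\ref{eq:step}) gives
\[w_i-\E w_i'=\frac{\lambda}{w(C)}\sum_{j\in C}w_iw_j\bigl(L(f_i)-L(f_j)\bigr).\]
Multiply by $\varphi_i$, sum over $i\in C$, and symmetrize in $i$ and $j$. All sums converge absolutely. Since $\varphi$ is non-decreasing, the two differences in a term never have opposite signs.
\end{proof}

The second lemma follows the second-order analysis of Prod \citep{CMS,GSE}. That analysis controls an average over time, and Lemma~\ref{l:flow} transfers the bound to the last step.

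\begin{lemma}
\label{l:progress}
Starting from $w^0$, perform $m\geq1$ steps with a fixed partition, rates $\lambda_1,\ldots,\lambda_m$ and independent examples, obtaining $w^1,\ldots,w^m$. Let $C$ be a cell with $\rho(f_i,f_j)\leq r$ for all $i,j\in C$. Then for every non-empty $B\subseteq C$,
\[\E L_C(w^m)\leq L_B(w^0)+\frac{\ln(1/w^0(B))+r\sum_s\lambda_s^2}{\sum_s\lambda_s}.\]
\end{lemma}

\begin{proof}
Put $q_i=w^0_i/w^0(B)$ for $i\in B$. By Jensen's inequality,
\[\sum_{i\in B}q_i\ln\frac{w_i^m}{w_i^0}\leq\ln\frac{w^m(B)}{w^0(B)}\leq\ln\frac1{w^0(B)}.\]
Condition on the first $s-1$ examples. Then $\ell_C-\ell_i$ is a convex combination of the functions $\ell_j-\ell_i$, $j\in C$, so its second moment is at most $r$. Using $\ln(1+a)\geq a-a^2$ for $|a|\leq1/2$, we get
\[\E\ln\frac{w^s_i}{w^{s-1}_i}\geq\lambda_s\bigl(\E L_C(w^{s-1})-L(f_i)\bigr)-r\lambda_s^2.\]
By Lemma~\ref{l:flow} with $\varphi(t)=t$, we have $\E L_C(w^{s-1})\geq\E L_C(w^m)$. Summing over $s$ and averaging over $i$ with the weights $q_i$ yields
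\[\bigl(\E L_C(w^m)-L_B(w^0)\bigr)\sum_s\lambda_s-r\sum_s\lambda_s^2\leq\ln\frac1{w^0(B)}.\qedhere\]
\end{proof}

\section{Error near pure noise}
\label{s:noise}

Fix a probability measure $\mu$ on $\Omega$ and a binary classifier $c$. For $\gamma\in[-1,1]$, let $P_\gamma$ refer to the learning problem in which $X$ has law $\mu$ and, given $X$, the label equals $c(X)$ with probability $(1+\gamma)/2$. In this problem
\begin{equation}
L(f)=\frac{1-\gamma}2+\gamma\rho(f,c).
\label{eq:Lgamma}
\end{equation}
Under $P_0$ the labels are fair coins, whatever $c$ is. Let $\xi_s=1$ if $Y_s=c(X_s)$, and $\xi_s=-1$ otherwise. The law of $(D_n,U)$ under $P_\gamma$ has the following density with respect to its law under $P_0$:
\begin{equation}
\Lambda=\prod_{s=1}^n(1+\gamma\xi_s),\qquad\mbox{so that}\quad\Lambda\leq2^n\quad\mbox{and}\quad\E_0\Lambda^2=(1+\gamma^2)^n.
\label{eq:density}
\end{equation}

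\begin{lemma}
\label{l:noise}
If a rule satisfies (\ref{eq:st}) for all $n\geq k$, then for all $\mu$, $c$, $a$ and $n\geq k$,
\[P_0[\rho(g_n,c)\leq a]\leq P_0[\rho(g_k,c)\leq a].\]
\end{lemma}

\begin{proof}
For $\gamma<0$, the event $\rho(g_n,c)\leq a$ is the event $L_n\geq(1-\gamma)/2+\gamma a$, by (\ref{eq:Lgamma}). Hence the inequality holds with $P_\gamma$ in place of $P_0$. By (\ref{eq:density}), both sides are polynomials in $\gamma$. Let $\gamma\uparrow0$.
\end{proof}

\section{Random nets}
\label{s:nets}

This section is needed only for Theorem~\ref{th:rates}. Let $d\geq1$ and $k\geq0$ be integers. A \emph{$(d,k)$-family of nets} for $\Hc$ is a sequence $F_1,F_2,\ldots$ of random non-empty finite lists of classifiers, with repetitions allowed. The list $F_j$ is computed from the seed and the first $256^jd$ examples, and the following must hold under every distribution.
\begin{enumerate}
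\item[(N1)] $|F_j|\leq\exp(2^jd)$.
\item[(N2)] For each $c\in\Hc$, with probability at least $1-16^{-j}$, some entry $f$ of $F_j$ has $\rho(f,c)\leq16^{-j}$.
\item[(N3)] The error of a uniformly chosen entry of $F_j$ has the same law as the error of a classifier $G_j$, which is computed from the seed and the first $k$ examples.
\end{enumerate}
The point of (N3) is that a whole list may take many examples to build, while one random entry takes only $k$.

Our first construction boosts a probabilistic representation, as in \citet{BNS}, using the potential function of \citet{FS}.

\begin{lemma}
\label{l:netsR}
If $R(\Hc)<\infty$, then $\Hc$ has a $(d,0)$-family of nets with $d\leq12(R(\Hc)+1)$.
\end{lemma}

\begin{proof}
Put $r=R(\Hc)+1$. Choose $G$ with $P[\nu\{G\neq c\}\leq1/4]\geq e^{-r}$ for all probability measures $\nu$ and all $c\in\Hc$. Let $G_j$ be the majority vote of $T=20j$ independent copies $G^1,\ldots,G^T$ of $G$.

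Fix $\mu$ and $c\in\Hc$. Let $\zeta_s(x)=1$ if $G^s(x)=c(x)$, and $\zeta_s(x)=-1$ otherwise. Put $W_s=\int3^{-(\zeta_1+\cdots+\zeta_s)/2}\,d\mu$, and let $\nu_s$ be the probability measure whose $\mu$-density is proportional to the integrand. Given $G^1,\ldots,G^{s-1}$, with probability at least $e^{-r}$ we have $\nu_{s-1}\{G^s\neq c\}\leq1/4$. In that case
\[\frac{W_s}{W_{s-1}}\leq\frac34\cdot3^{-1/2}+\frac14\cdot3^{1/2}=\sqrt{3/4}.\]
Wherever $G_j$ differs from $c$, the integrand of $W_T$ is at least $1$. So with probability at least $e^{-20rj}$,
\[\rho(G_j,c)\leq W_T\leq(3/4)^{10j}\leq16^{-j}.\]

Let $F_j$ consist of $\lceil3je^{20rj}\rceil$ independent copies of $G_j$. They all miss $c$ by more than $16^{-j}$ with probability at most $e^{-3j}\leq16^{-j}$. Also $\ln|F_j|\leq22rj\leq11r2^j$, and (N3) holds with $k=0$. Take $d=\lceil11r\rceil$.
\end{proof}

For the second construction, let $\Hc$ be countable, of VC dimension $1\leq V<\infty$. We use two known results.

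First, there is an absolute integer constant $A$ with the following property \citep{BEHW}. Given $\mu$, $c\in\Hc$ and $m_j=AV32^j$ independent points of law $\mu$, with probability at least $1-16^{-j}$ every member of $\Hc$ that agrees with $c$ on these points is within $16^{-j}$ of $c$. By Sauer's lemma, $\Hc$ induces at most $(eA32^j)^V$ labellings of the points.

Second, $\Hc$ has a sample compression scheme of size $2^{O(V)}$ \citep{MY}. We use it in this form. There are an integer $\kappa\leq2^{O(V)}$ and a map $\Psi$ from $\Omega^\kappa\times\{0,1\}^\kappa$ to classifiers such that, for all $c\in\Hc$ and all $x_1,\ldots,x_m$ with $m\geq\kappa$, some classifier
\begin{equation}
\Psi(x_{i_1},\ldots,x_{i_\kappa};b),\qquad i_1,\ldots,i_\kappa\leq m\mbox{ distinct},\quad b\in\{0,1\}^\kappa,
\label{eq:psi}
\end{equation}
agrees with $c$ on $x_1,\ldots,x_m$. The string $b$ records how many points are actually kept, their labels, and the side information. The proof of Moran and Yehudayoff involves only measures on the given finite sample, so it applies in any domain. Their $\Psi$ is a majority vote of members of $\Hc$ fitted to subsamples. Taking each time the first consistent member in a fixed enumeration of $\Hc$ makes it Borel.

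\begin{lemma}
\label{l:netsV}
Such a class $\Hc$ has a $(d,k)$-family of nets with $d=O(V)$ and with $k$ bounded by a polynomial in $V$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $j_0$ be the least $j\geq1$ with $2^j\geq7\kappa j$. The inequality persists for all larger $j$. Put $k=m_{j_0}$, which is at least $\kappa$ and at most a polynomial in $V$ and $\kappa$.

For $j<j_0$, list the first member of $\Hc$ inducing each possible labelling of $X_1,\ldots,X_{m_j}$. The first result above gives (N1) and (N2), with $d\geq AV$ a suitable constant multiple of $V$. Condition (N3) holds because $m_j\leq k$.

For $j\geq j_0$, put $m=256^j\geq2\kappa$, and list all the classifiers (\ref{eq:psi}) for the points $X_1,\ldots,X_m$. Then $|F_j|\leq(2m)^\kappa\leq e^{7\kappa j}\leq\exp(2^j)$. A uniformly chosen entry is distributed as $\Psi(X_1,\ldots,X_\kappa;b)$ with $b$ uniform, which gives (N3).

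For (N2) we use the argument of \citet{LW}. Each entry depends on only $\kappa$ points. The probability that it is farther than $16^{-j}$ from $c$, yet agrees with $c$ on the other $m-\kappa$ points, is at most $\exp(-16^j/2)$. Some entry agrees with $c$ on all $m$ points. So the failure probability in (N2) is at most $\exp(2^j-16^j/2)\leq16^{-j}$.
\end{proof}

\section{The learning rule}
\label{s:rule}

Take the classifiers $f_1,f_2,\ldots$ of Lemma~\ref{l:dense}. The rule of Theorem~\ref{th:main} applies the step (\ref{eq:step}) once to each example, with all the indices in a single cell.

\begin{quote}
\hrule
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{input} a sample $z_1,\ldots,z_n$ and a seed $u\in[0,1)$\\
\> $w^0_i\leftarrow1/(i(i+1))$ for all $i\geq1$\\
\> \textbf{for} $s=1,\ldots,n$ \textbf{do}\\
\>\> $\lambda_s\leftarrow1/(2\sqrt s)$\\
\>\> $\bar\ell\leftarrow\sum_jw^{s-1}_j\ell_j(z_s)$\\
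\>\> $w^s_i\leftarrow w^{s-1}_i\bigl(1+\lambda_s(\bar\ell-\ell_i(z_s))\bigr)$ for all $i\geq1$\\
\> \textbf{end for}\\
\textbf{return} $f_i$ for the least $i$ with $w^n_1+\cdots+w^n_i>u$
\end{tabbing}
\hrule
\end{quote}

The weights are Borel functions of the sample, so this is a learning rule. Given $D_n$, it returns $f_i$ with probability $w_i^n$.

\section{Stochastic monotonicity of the error}
\label{s:monotonicity}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
For non-decreasing $\varphi$, we have
\[\E[\varphi(L_n)\mid D_n]=\sum_iw_i^n\varphi(L(f_i)).\]
Since $Z_{n+1}$ is independent of $D_n$, Lemma~\ref{l:flow} shows that this sequence is a supermartingale. Now let $\varphi$ be the indicator of $(t,\infty)$. The same lemma gives
\[P[L_n>t]-P[L_{n+1}>t]=\lambda_{n+1}\,\E\sum_{i,j\colon L(f_j)\leq t<L(f_i)}w_i^nw_j^n\bigl(L(f_i)-L(f_j)\bigr).\]
Every term is strictly positive. If $L^\ast<t<\sup_fL(f)$, then the sum is non-empty by Lemma~\ref{l:dense}.
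\end{proof}

\section{Universal consistency}
\label{s:consistency}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We have $\sum_{s\leq n}\lambda_s\geq\sqrt n/2$ and $\sum_{s\leq n}\lambda_s^2\leq(1+\ln n)/4$. Lemma~\ref{l:progress}, with $B=\{i\}$ and $r=1$, gives for all $i,n\geq1$
\[\E L_n\leq L(f_i)+\frac{4\ln(i(i+1))+1+\ln n}{2\sqrt n}.\]
By Lemma~\ref{l:dense}, $\inf_iL(f_i)=L^\ast$, and so $\E L_n\to L^\ast$. The bounded supermartingale $\E[L_n\mid D_n]$ converges almost surely. Its limit is at least $L^\ast$ and has expectation $L^\ast$, so it equals $L^\ast$ almost surely.
\end{proof}

We now show that consistency forces a stochastically monotone rule to use its seed.

\begin{proof}[Proof of Theorem~\ref{th:det}]
Choose $m$ with $2^m>(2m)^k$, and let $\mu$ be uniform on $m$ points. There are only $(2m)^k$ labelled $k$-samples on these points. Hence some classifier $c$ satisfies $\rho(g_k,c)\geq1/m$ on all such samples. Consider the problems $P_\gamma$ of Section~\ref{s:noise} for this $\mu$ and $c$.

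Under $P_1$, consistency says that $\E\rho(g_n,c)\to0$. As $\rho$ takes values in multiples of $1/m$, we have $P_1[\rho(g_n,c)=0]>0$ for some $n>k$. Under $P_{-1/2}$ every labelled sample on the $m$ points has positive probability, so also $P_{-1/2}[\rho(g_n,c)=0]>0$. By (\ref{eq:Lgamma}), under $P_{-1/2}$ we have $L_n=3/4$ with positive probability, while $L_k\leq3/4-1/(2m)$ almost surely.
\end{proof}

\section{Rates of convergence}
\label{s:upper}

Applying Lemma~\ref{l:progress} to one fine net would lose a factor that grows with $n$. We avoid the loss by letting nearby classifiers compete first, since a cell of small diameter tolerates a large rate. This is chaining, which was used for prediction with expert advice by \citet{CL}. Here we need every stage to be a reweighting step, so that monotonicity is kept.

\begin{lemma}
\label{l:chain}
If $\Hc$ has a $(d,k)$-family of nets, then $M_n^k(\Hc)=O(\sqrt{d/n})$ for all $n\geq1$, with an absolute implied constant.
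\end{lemma}

\begin{proof}
Append to each list the complements $1-f$ of its entries, and replace $G_j$ with $G_j$ or $1-G_j$ according to a fair coin. After increasing $d$ by $1$, we still have a family of nets, and now $\E L(G_j)=1/2$.

Fix $J\geq1$, and put $\e=16^{-J}$ and $N=d/\e^2=256^Jd$. We will construct a rule $g$ with burn-in $k$ such that
\begin{equation}
\Delta_n(g,\Hc)\leq41\e\quad\mbox{for all }n\geq4N.
\label{eq:goal}
\end{equation}
This suffices. For $n\geq1024d$, the largest $J$ with $4N\leq n$ has $\e\leq32\sqrt{d/n}$. For smaller $n$, a rule that always returns the same classifier will do.

\medskip\noindent\emph{The construction.}
Build $F_1,\ldots,F_J$ from the first $N$ examples. Their disjoint union is the index set, and the entries of $F_j$ are the \emph{nodes of level} $j$. Put $p_j=2^{-j}$ for $j<J$ and $p_J=2^{1-J}$. Each node of level $j$ gets the initial weight
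\begin{equation}
p_j/|F_j|\geq\exp(-2^{j+1}d).
\label{eq:initial}
\end{equation}

Let $\hat\rho$ be the empirical version of $\rho$ on the next $N$ examples. For a node $v$ of level $j+1\geq2$, find the first $\hat\rho$-nearest node $u$ of level $j$. Declare $u$ the parent of $v$ if $\hat\rho(u,v)\leq3\cdot16^{-j}$. Otherwise $v$ has no parent. Nodes of level $1$ have no parents either. Let $S(v)$ consist of $v$ and all its descendants.

The subsequent examples are used for reweighting, in phases $j=J-1,\ldots,1,0$. Phase $j$ has $2^{-j}N$ steps, each with rate $8^j\e\leq1/2$. For $j\geq1$, its cells are the sets $S(v)$ with $v$ of level $j$, and all remaining nodes are singletons. Phase $0$ has a single cell. The phases end before time $4N$, and then the weights are frozen.

For $n\geq2N$, the rule returns a node drawn according to the current weights. For $k\leq n<2N$, it returns $G_j$ with probability $p_j$. For $n<\min\{k,2N\}$, it returns a constant classifier chosen by a fair coin.

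\medskip\noindent\emph{Monotonicity.}
We have $\E L_n=1/2$ for $n\leq2N$. By (N3), the law of $L_n$ is the same for all $n$ with $k\leq n\leq2N$. For $n\geq2N$, Lemma~\ref{l:flow} gives (\ref{eq:st}). So the rule has burn-in $k$.

\medskip\noindent\emph{The empirical distances.}
Let $\mathcal E$ be the event that all pairs of nodes satisfy
\[\hat\rho\leq2\rho+\e\quad\mbox{and}\quad\rho\leq2\hat\rho+\e.\]
Given the lists, $N\hat\rho$ is binomial for each pair, so $\E e^{N\hat\rho}\leq e^{2N\rho}$ and $\E e^{-N\hat\rho}\leq e^{-N\rho/2}$. By Markov's inequality, each of the two conditions fails with probability at most $e^{-N\e/2}$. There are at most $2\exp(2^Jd)$ nodes, and hence at most $2\exp(2^{J+1}d)\leq2e^{N\e/4}$ unordered pairs. Since $N\e\geq1/\e$,
\[P(\mathcal E^c)\leq4e^{-N\e/4}\leq16\e.\]

If $v$ has level $j<J$, every node of $S(v)$ is within $\hat\rho$-distance $3\sum_{i\geq j}16^{-i}=3.2\cdot16^{-j}$ of $v$. On $\mathcal E$, therefore,
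\begin{equation}
\mbox{the $\rho$-diameter of $S(v)$ is at most }12.8\cdot16^{-j}+\e\leq13\cdot16^{-j}.
\label{eq:diam}
\end{equation}

\medskip\noindent\emph{A chain near the target.}
Fix $c\in\Hc$. Let $\beta$ be the largest $j\leq J$ for which $F_j$ has no entry within $16^{-j}$ of $c$, with $\beta=0$ if there is no such $j$. By (N2),
\begin{equation}
P[\beta=J]\leq\e\quad\mbox{and}\quad\E2^\beta\leq1+\sum_{j\geq1}8^{-j}=\frac87.
\label{eq:beta}
\end{equation}
Condition on the lists and the first $2N$ examples, and suppose that $\mathcal E$ holds and $\beta<J$. For $\beta<j\leq J$, pick a node $u_j$ of level $j$ with $\rho(u_j,c)\leq16^{-j}$. Put $v_J=u_J$, and let $v_{J-1},\ldots,v_s$ be its successive ancestors, indexed by level, where $v_s$ has no parent.

We claim that for $\beta<j\leq J$ the node $v_j$ exists and $\hat\rho(v_j,u_j)\leq6\cdot16^{-j}$. This is clear for $j=J$. If it holds for $j+1$ and $j>\beta$, then
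\[\hat\rho(v_{j+1},u_j)\leq6\cdot16^{-j-1}+2(16^{-j-1}+16^{-j})+\e\leq\frac{41}{16}\,16^{-j}<3\cdot16^{-j}.\]
So $v_{j+1}$ has a parent $v_j$, and the triangle inequality gives the claim for $j$. In particular, $s\leq\beta+1$.

\medskip\noindent\emph{The error along the chain.}
Keep the same conditioning. For $s\leq j<J$, let $e_j$ be the expectation of $L_{S(v_j)}(w)$ at the end of phase $j$. Put $e_J=L(v_J)\leq L(c)+\e$.

In every phase preceding phase $j$, the set $S(v_{j+1})$ is a union of cells. So its total weight is still the initial one, which is at least $\exp(-2^{j+2}d)$ by (\ref{eq:initial}). Apply Lemma~\ref{l:progress} to phase $j$, with $C=S(v_j)$ and $B=S(v_{j+1})$. By (\ref{eq:diam}),
\[e_j\leq e_{j+1}+\frac{2^{j+2}d}{8^j\e\cdot2^{-j}N}+13\cdot16^{-j}\cdot8^j\e=e_{j+1}+17\cdot2^{-j}\e.\]
Hence $e_s\leq L(c)+18\e$.

Since $v_s$ has no parent, all nodes of $S(v_s)$ are singleton cells in the phases $s-1,\ldots,1$. Their weights do not change there, and $S(v_s)$ enters phase $0$ with total weight at least $\exp(-2^{s+1}d)$. Apply Lemma~\ref{l:progress} to phase $0$, with $B=S(v_s)$ and $r=1$. The conditional expectation of the final error is at most
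\[e_s+\frac{2^{s+1}d}{\e N}+\e\leq L(c)+(19+2^{\beta+2})\e.\]

Finally, remove the conditioning, bounding the error by $1$ if $\mathcal E$ fails or $\beta=J$. By (\ref{eq:beta}), for $n\geq4N$ we get $\E L_n\leq L(c)+(19+5+16+1)\e$. This is (\ref{eq:goal}).
\end{proof}

The rule just constructed is tuned to one accuracy. The next lemma merges many rules into one.

\begin{lemma}
\label{l:merge}
Let $g^{j,a}$, for $j\geq1$ and $a\in\{1,2\}$, be rules with burn-in $k$. There is a rule $g$ with burn-in $k$ such that, under every distribution and for all $j$, $a$ and $n\geq2^{j+1}$,
\[\E L(g_n)\leq\E L\bigl(g^{j,a}_{2^j}\bigr)+5\sqrt{j2^{-j}}.\]
\end{lemma}

\begin{proof}
Give the index $(j,a)$ the initial weight $2^{-j-1}$. At time $n$ it carries the output of $g^{j,a}$ on the first $\min\{n,2^j\}$ examples. For each $j\geq1$, use the examples numbered $2^j+1,\ldots,2^{j+1}$ for reweighting with rate $\lambda=\frac12\sqrt{j2^{-j}}$. During these steps, $C_j=\{(i,a)\colon i\leq j\}$ is one cell and the other indices are singletons. The rule $g$ draws an index according to the current weights and returns the classifier it carries.

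Let $2^j\leq n<2^{j+1}$, let $\varphi$ be non-decreasing, and compare $\E\varphi(L_n)$ with $\E\varphi(L_{n+1})$. The classifiers in $C_j$ no longer change and are independent of $Z_{n+1}$. By Lemma~\ref{l:flow}, their contribution does not increase. The other indices still have their deterministic initial weights, so they contribute
\[\sum_{i>j}\sum_a2^{-i-1}\,\E\varphi\bigl(L(g_n^{i,a})\bigr).\]
This does not increase from $n$ to $n+1$ if $n\geq k$, or if $\varphi(t)=t$. For $n=0,1$ the same argument applies with $j=0$ and $C_0=\emptyset$. So $g$ has burn-in $k$.

It remains to prove the bound at $n=2^{j+1}$. The indices outside $C_j$ have total weight $2^{-j}$. By Lemma~\ref{l:progress} with $B=\{(j,a)\}$ and $r=1$,
\[\E L(g_n)-\E L\bigl(g^{j,a}_{2^j}\bigr)\leq\frac{(j+1)\ln2}{2^j\lambda}+\lambda+2^{-j}\leq5\sqrt{j2^{-j}}.\qedhere\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:rates}]
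Always $M_n^0(\Hc)\leq1$, and if $R(\Hc)=\infty$ in (a), the rule of Theorem~\ref{th:main} serves for the last assertion. Otherwise, the upper bounds in (a) and (b) follow from Lemma~\ref{l:chain} together with Lemmas~\ref{l:netsR} and~\ref{l:netsV} respectively.

For the last assertion, apply Lemma~\ref{l:merge}. Let $g^{j,1}$ be the rule of Lemma~\ref{l:chain} for the sample size $2^j$, and let every $g^{j,2}$ be the rule of Theorem~\ref{th:main}. For $n\geq4$, choose $j$ with $2^{j+1}\leq n<2^{j+2}$. Then $a=1$ gives the rate and $a=2$ gives universal consistency. For $n<4$ the bound is trivial.
\end{proof}

\section{Optimality of the rates}
\label{s:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:rates}(a)]
Let $g$ be stochastically monotone, and put $\Delta=\Delta_n(g,\Hc)$. We begin with the usual two-point estimate. Let $\mu$ be concentrated at a point $x$ where two members of $\Hc$ differ. Under $P_0$, the prediction $g_n(x)$ takes some value with probability at least $1/2$. Choose $c\in\Hc$ with the opposite value at $x$, and let $\gamma=1/(4\sqrt n)$. By (\ref{eq:density}),
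\[\E_0|\Lambda-1|\leq\sqrt{e^{1/16}-1}<1/3.\]
So $P_\gamma[g_n(x)\neq c(x)]\geq1/6$, and (\ref{eq:Lgamma}) gives $\Delta\geq1/(24\sqrt n)$.

Now suppose $\Delta\leq1/8$, and put $\gamma=8\Delta$. Take any $\mu$ and any $c\in\Hc$. By (\ref{eq:Lgamma}), $\E_\gamma\rho(g_n,c)\leq\Delta/\gamma=1/8$, and so $P_\gamma[\rho(g_n,c)\leq1/4]\geq1/2$. The Cauchy--Schwarz inequality, (\ref{eq:density}) and Lemma~\ref{l:noise} give
\[\frac14\leq(1+\gamma^2)^n\,P_0[\rho(g_n,c)\leq1/4]\leq e^{64n\Delta^2}P[\rho(g_0,c)\leq1/4].\]
The classifier $g_0$ depends on the seed alone. Hence $R(\Hc)\leq\ln4+64n\Delta^2$. Together with $1\leq576n\Delta^2$, this yields $R(\Hc)+1\leq1500n\Delta^2$. In all cases, therefore,
\[\Delta\geq\min\Bigl\{\frac18,\sqrt{\frac{R(\Hc)+1}{1500n}}\Bigr\}.\qedhere\]
\end{proof}

The last proof uses a random binary search. This is a standard device in lower bounds for online learning, and thresholds are likewise known to be hard for pure private learning \citep{FX}.

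\begin{proof}[Proof of Theorem~\ref{th:rates}(c)]
Place in $\Omega$ disjoint copies $Q_0,\ldots,Q_k$ of $\mathbb Q\cap[0,1]$. Let $\Hc$ consist of the classifiers that vanish outside the copies and equal, on each $Q_i$, the indicator of $x\leq\theta_i$ for some $\theta_i\in\mathbb Q\cap[0,1]$. This class is countable and has VC dimension $k+1$. Let $g$ have burn-in $k$, and put $a=1/(4k+4)$.

Fix $T\geq1$, and draw independent fair bits $b_{i,s}$, $0\leq i\leq k$, $1\leq s\leq T$. In binary notation, set
\[\theta_i=0.b_{i,1}\ldots b_{i,T},\qquad x_{i,s}=0.b_{i,1}\ldots b_{i,s-1}1\in Q_i.\]
Let $c\in\Hc$ have the thresholds $\theta_i$, and let $\mu$ be uniform on the $(k+1)T$ points $x_{i,s}$. Then $c(x_{i,s})=b_{i,s}$, while $x_{i,s}$ depends only on the earlier bits. So the number of points among $x_{i,1},\ldots,x_{i,T}$ at which a fixed classifier differs from $c$ is binomial with parameters $T$ and $1/2$. By Hoeffding's inequality, it is at most $T/4$ with probability at most $e^{-T/8}$.

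Under $P_0$, an example is generated by choosing $i$, $s$ and a label uniformly, independently of the bits. Condition on the seed and on these choices for the first $k$ examples. Some copy $Q_i$ is not visited, so $g_k$ is independent of its bits. The event $\rho(g_k,c)\leq a$ allows at most $T/4$ disagreements in this copy, and so it has probability at most $e^{-T/8}$. Therefore we can fix the bits in such a way that
\[P_0[\rho(g_k,c)\leq a]\leq e^{-T/8}.\]
By Lemma~\ref{l:noise} and (\ref{eq:density}), $P_1[\rho(g_n,c)\leq a]\leq2^ne^{-T/8}$ for every $n\geq k$. Under $P_1$ we have $L(c)=0$ and $L_n=\rho(g_n,c)$. Thus $\Delta_n(g,\Hc)\geq a(1-2^ne^{-T/8})$. Let $T\to\infty$.
\end{proof}

\section{Concluding remarks}
\label{s:remarks}

The inequality (\ref{eq:st}) cannot be strengthened to $L_{n+1}\leq L_n$ almost surely. Let $\mu$ be concentrated at one point $x$. The problems $P_{1/2}$ and $P_{-1/2}$ have the same null sets at each sample size, and they rank the two predictions in opposite ways. So we would have $g_{n+1}(x)=g_n(x)$ almost surely under both, which rules out consistency.

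Lemma~\ref{l:flow}, and Lemma~\ref{l:progress} with $r=1$, use only that the loss takes values in $[0,1]$. Hence Theorem~\ref{th:main} holds for any bounded loss and any countable family of predictors, with the infimum and supremum of the risk taken over that family.

Three questions remain open. First, we do not know whether the term $\ln n$ in Theorem~\ref{th:rates} is needed when one rule has to serve all sample sizes. Second, the worst-case burn-in in VC dimension $V$ lies between $V$ and $2^{O(V)}$, and its true order is unknown. On a countable domain, where measurability is automatic, Lemma~\ref{l:netsV} and the compression schemes of size $O(V^2\log^2V)$ of \citet{Cai} make it polynomial in $V$. Third, our rules are slow. The switching procedure of the introduction, applied recursively, samples exactly from $w^n$ using at most $2^n$ draws from $w^0$. It would be interesting to know for which classes the optimal rates can be reached in polynomial time.

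\end{document}
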